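\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{S^{n-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\he}{\mathsf{h}}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Optimal real de Finetti theorems]{Optimal real de Finetti theorems for polynomial optimization on the hypersphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the optimal error in the real de Finetti theorem of Doherty and Wehner, up to universal constants. If $a\ge2$ out of $\ell\ge Can$ systems of dimension $n\ge4$ are kept, it is $(an/\ell)^4$. One explicit measure attains this error for all such $a$, and the same expression is the worst-case relative error of the semidefinite programming hierarchy on the sphere. For two systems and the trace norm we find the optimal error $\min\{n^{5/2}/\ell^3,n^4/\ell^4\}$ for all $\ell\ge n$.
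\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Let $T$ be a real form of degree $2a$ in $n$ variables, and consider the problem
\[
\text{maximize } T(x)\quad\text{subject to } x\in\Sp .
\]
The semidefinite programs (SDPs) of Lasserre and Parrilo~\cite{Las,Par} give upper bounds $\nu_\ell$ that decrease to the optimum $\nu$ as the level $\ell$ grows. We ask: \emph{how large must $\ell$ be, in terms of $n$ and $a$, to reach a given accuracy?}

Doherty and Wehner~\cite{DW} approached this through a de Finetti theorem. A feasible point at level $\ell$ is a maximally symmetric state $M$ on $(\R^n)^{\otimes\ell}$. They constructed from it an explicit probability measure $\mu$ on the sphere such that the reduced state $M_a$ is close to $M_a(\mu)=\int\proj{x}^{\otimes a}d\mu$:
\begin{equation}\label{eq:DW}
\|M_a-M_a(\mu)\|_{F1}\le\frac{4a^2(a+n/2-1)}{2\ell+n}
\end{equation}
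whenever the right side is at most one. The $F1$-norm is dual to the supremum norm of forms on the sphere.

For the hierarchy, the rate $1/\ell$ also follows from work of Reznick~\cite{Rez}. Fang and Fawzi~\cite{FF} improved it to $C_a(n/\ell)^2$, and Blomenhofer and Laurent~\cite{BL} derived a de Finetti theorem of order $\ell^{-2}$. The exponent four appeared recently. Blomenhofer et al.~\cite{BGH} announced, with formal verification, the rate $\ell^{-4}$ on a class of sets that includes the sphere, with constants depending on the instance, and a matching lower bound on the cube. Zhao and Gan~\cite{ZG} proved the sharp rate $\ell^{-4}$ on tori. Zeiss and Berta~\cite{ZB} adapted their method to bipartite separability, with a constant of fifth order in the local dimension. The lower bounds in these papers are for fixed dimension and degree. In growing dimension, random forms are known to be hard up to levels $n^{c}$ for a small $c>0$~\cite{HKP,PR}.

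\subsection{Result}

Let $\eps_{F1}(n,a,\ell)=\sup_M\inf_\mu\|M_a-M_a(\mu)\|_{F1}$, where $M$ runs over maximally symmetric states on $\ell$ systems and $\mu$ over probability measures on $\Sp$. Define $\eps_1(n,a,\ell)$ in the same way with the trace norm. The letters $c,C,C_0,\dots$ denote positive universal constants, and $c,C$ may change from line to line.

\begin{theorem}[Optimal real de Finetti theorem]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(i)] Let $n\ge3$ and $\ell\ge C_0n$, and let $M$ be a maximally symmetric state on $(\R^n)^{\otimes\ell}$. The probability measure $\mu_M$ defined in Section~\ref{sec:poly} satisfies, for all $1\le a\le \ell/(C_0n)$,
\[
\|M_a-M_a(\mu_M)\|_{F1}\le C\Big(\frac{an}{\ell}\Big)^4,\qquad
\|M_a-M_a(\mu_M)\|_{1}\le Ca^2\Big(\frac{n}{\ell}\Big)^4 .
\]
\item[(ii)] For all $n\ge4$, $a\ge2$ and $\ell\ge an/2$,
\[
\eps_{F1}(n,a,\ell)\ge c\Big(\frac{an}{\ell}\Big)^4,\qquad
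\eps_1(n,a,\ell)\ge c\min\Big\{\frac{a^{3/2}n^{5/2}}{\ell^3},\frac{a^2n^4}{\ell^4}\Big\}.
\]
\end{enumerate}
\end{theorem}

Thus $(an/\ell)^4$ is the correct replacement for the right side of~\eqref{eq:DW}. The exponent of $\ell$ alone is that of~\cite{BGH,ZG}. Our contribution is the two-sided estimate in all three parameters, together with an explicit measure that attains it.

The trace norm allows a better dependence on the dimension.

\begin{theorem}[Two systems]\label{thm:two}
For all $n\ge3$ and $\ell\ge2$,
\[
\eps_1(n,2,\ell)\le C\min\Big\{\frac{n}{\ell^{3/2}},\frac{n^{5/2}}{\ell^3},\frac{n^4}{\ell^4}\Big\}.
\]
For $\ell\ge n\ge4$ the reverse inequality holds with $c$ in place of $C$.
\end{theorem}

The two norms therefore behave differently: $\ell\gg n^{2/3}$ makes the trace distance small, whereas the $F1$-distance requires $\ell\gg n$. Jeronimo, Wu and Xu~\cite{JWX} obtain the trace distance $O(\sqrt n/\ell)$ for bosonic states. Their mixtures use complex vectors, so they do not give measures on the real sphere.

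\subsection{Proof idea}

For the upper bound we measure $M$ with a squared kernel of width $n/\ell$. Such kernels are used in~\cite{FF}. Combining them with a cubic Taylor expansion is the method of~\cite{ZG,ZB}, and the role of the fourth order goes back to Fefferman and Phong~\cite{FP}. We replace each outcome by a mixture of Gaussians that reproduces the conditional moments up to order three. To avoid losing powers of $n$, we split the third moment according to the eigenvalues of the covariance and represent each piece by a second measurement. For Theorem~\ref{thm:two} a single Gaussian per outcome suffices. Gaussian rounding is familiar from~\cite{BKS}, and our choice of the noise level follows Eldan~\cite{Eld}.

For the lower bound we start from a truncated product density associated with a random cubic form, as in pseudo-calibration~\cite{BHK}. We show that it is almost positive on squares of degree proportional to $n$, using a formal Cholesky factorization. This step borrows the Toda flow~\cite{Sym}, tree bounds from cluster expansions~\cite{BK}, and the idea of local orthogonalization~\cite{BCK,KMOW}. We then shrink the density into a cap of radius about $n/\ell$ and test it with a form that magnifies the cap by a factor of about $a$. The Choi--Lam form, which we use in low dimension, serves the same purpose in~\cite{BGH}. A Chebyshev rescaling is used in~\cite{ZB}.

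\section{Basic concepts}

\subsection{States as functionals}

A real matrix on $(\R^n)^{\otimes\ell}$ is \emph{maximally symmetric} if its entries are invariant under all permutations of their $2\ell$ indices. It is a \emph{state} if it is positive semidefinite with trace one. A form $F$ of degree $2j$ has a unique maximally symmetric matrix $Z_F$ with $F(x)=\langle x^{\otimes j},Z_Fx^{\otimes j}\rangle$.

Given a maximally symmetric state $M$, put $L(F)=\tr(Z_FM_j)$ for $j\le\ell$, and let $L$ vanish on forms of odd degree. This is a linear functional on the polynomial functions of degree at most $2\ell$ on $\Sp$, and
\begin{equation}\label{eq:L}
L(1)=1,\qquad L(p^2)\ge0\quad(\deg p\le\ell).
\end{equation}
For the inequality, split $p$ into its even and odd parts and homogenize each. Conversely, any $L$ satisfying~\eqref{eq:L} gives the maximally symmetric state $L(\proj x^{\otimes\ell})$.

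Functionals that are positive on squares obey the Cauchy--Schwarz inequality. They respect the order $p\preceq q$, meaning that $q-p$ is a sum of squares of the permitted degree. For affine vector functions $u,v$ we have $|u+v|^2\preceq2|u|^2+2|v|^2$. Squaring three times gives
\begin{equation}\label{eq:16}
|u+v|^{16}\preceq C(|u|^{16}+|v|^{16}).
\end{equation}

\subsection{Norms}

For a form $F$ of degree $2a$, let $\|F\|_\infty=\max_{\Sp}|F|$. Let $\|F\|_G$ be the least operator norm of a symmetric $Z$ with $F(x)=\langle x^{\otimes a},Zx^{\otimes a}\rangle$. For maximally symmetric $A$, the number $\tr(ZA)$ depends only on $F$. Hence $\|M_a-M_a(\mu)\|_{F1}$ and $\|M_a-M_a(\mu)\|_1$ are the suprema of $L(F)-\int F\,d\mu$ over $\|F\|_\infty\le1$ and over $\|F\|_G\le1$, respectively. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm.

\subsection{Polynomials on the sphere}

Integrals over spheres use the uniform probability measure. The spaces of spherical harmonics are irreducible and pairwise inequivalent under $O(n)$. By Schur's lemma, an $O(n)$-equivariant linear map from forms of degree $2a$ to $C(\Sp)$ therefore takes its values in the forms of degree $2a$.

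\begin{lemma}\label{lem:taylor}
Let $F$ be a form of degree $2a$. Suppose that $\|F\|_\infty\le1$ and $b=a$, or that $\|F\|_G\le1$ and $b=\sqrt a$. Let $F_y$ be the cubic Taylor polynomial of $X\mapsto F(X/|X|)$ at $y\in\Sp$. Then
\[
|F(X/|X|)-F_y(X)|\le Cb^4|X-y|^4\qquad(X\in\R^n),
\]
and $\|\nabla^2F_y(X)\|\le Cb^3$ for $|X|\le1$. Here $0/|0|$ is any fixed unit vector.
\end{lemma}

\begin{proof}
Along a great circle $x(\theta)$, the $j$th derivative of $F$ is at most $Cb^j$ for $j\le4$. In the first case this is Bernstein's inequality. In the second it follows from the Leibniz rule, because
\[
|\partial_\theta^jx(\theta)^{\otimes a}|^2=|(\cos^a)^{(2j)}(0)|\le Ca^j .
\]
On a segment $y+sv$ with $|v|=1$ and $|s|\le\frac12$, the polar angle has bounded derivatives up to order four. So the $j$th derivative of $F(X/|X|)$ along the segment is at most $Cb^j$. Taylor's theorem proves the first claim for $|X-y|\le\frac12$. For other $X$, bound the two terms separately. The second claim follows by polarization.
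\end{proof}

\subsection{Gaussian measures}

We write $\mathcal N(v,\Sigma)$ for the Gaussian measure with mean $v$ and covariance $\Sigma$, and $\gamma$ for the standard one on $\R^m$. Its orthonormal Hermite polynomials $\he_p$, $p\in\mathbb N^m$, satisfy Mehler's formula
\begin{equation}\label{eq:mehler}
\sum_ps^{|p|}\he_p(x)^2=(1-s^2)^{-m/2}e^{s|x|^2/(1+s)}\qquad(0\le s<1).
\end{equation}

\section{A concentrated $Q$-representation}\label{sec:Q}

Let $n\ge3$, $\ell\ge20n$ and $N=\lfloor\ell/(20n)\rfloor$. With $\theta$ the angle between $x,y\in\Sp$, put
\begin{equation}\label{eq:K}
K(x,y)\propto\Big(\frac{\sin((N+\frac12)\theta)}{\sin(\theta/2)}\Big)^{2n+18},\qquad\int K(x,y)\,dy=1 .
\end{equation}
This is the square of a polynomial in $x\cdot y$ of degree at most $\ell/5$. Lemma~\ref{lem:jackson} gives
\begin{equation}\label{eq:r}
\int K(x,y)\,\theta^{16}\,dy\le r^{16},\qquad r=C_1n/\ell .
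\end{equation}
We take $C_0=\max\{20,4C_1\}$ and assume $\ell\ge C_0an$, so that $ar\le\frac14$. Define
\[
Q(y)=L(K(\cdot,y)),\qquad L_y(p)=L(K(\cdot,y)p)/Q(y).
\]
Then $Q$ is a probability density. Points with $Q(y)=0$ can be ignored, since by Cauchy--Schwarz $L(K(\cdot,y)p)=0$ there for $\deg p\le4\ell/5$.

\begin{lemma}\label{lem:bounded}
Every form $G$ of degree $2a$ satisfies $|L(G)|\le2\|G\|_\infty$.
\end{lemma}

\begin{proof}
The function $KG=\int K(\cdot,y)G(y)dy$ is a form of degree $2a$, and $|L(KG)|=|\int QG|\le\|G\|_\infty$. Bernstein's inequality gives $\|KG-G\|_\infty\le2ar\|G\|_\infty\le\frac12\|G\|_\infty$. The norm of $L$ on these forms thus satisfies $\|L\|\le1+\frac12\|L\|$.
\end{proof}

The kernel also gives an unbiased estimate of $x$. Let $\lambda=\int K(x,z)\,x\cdot z\,dz$, so that $1-r^2/2\le\lambda\le1$, and put $g=z/\lambda-x$. By rotation invariance,
\begin{equation}\label{eq:g}
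\int Kg\,dz=0,\qquad\int Kgg^Tdz=\alpha(I-xx^T)+\alpha'xx^T .
\end{equation}
Here $\alpha=\int K\sin^2\theta/(\lambda^2(n-1))\le Cr^2/n$ and $\alpha'=\int K(\cos\theta/\lambda-1)^2\le Cr^4$. For $j\le8$, the integral $\int K|g|^{2j}dz$ does not depend on $x$ and is at most $Cr^{2j}$.

\section{Constructing approximate representing measures}

\subsection{Matching three moments}

Fix $y$ with $Q(y)>0$, and set
\[
\bar x=L_y(x),\quad\xi=x-\bar x,\quad\Sigma=L_y(\xi\xi^T),\quad\sigma=\sigma_y=\big(r^{16}+L_y|x-y|^{16}\big)^{1/16}.
\]
By~\eqref{eq:r} and Cauchy--Schwarz,
\begin{equation}\label{eq:sigma}
\int Q(y)\sigma_y^{16}dy\le2r^{16},\qquad|\bar x-y|^2+\tr\Sigma\le\sigma^2,\qquad|\bar x|\le1 .
\end{equation}

\subsubsection{A second measurement}
For $\phi(x,z)$ polynomial in $x$, let
\[
\E\phi=\int L_y\big(K(\cdot,z)\phi(\cdot,z)\big)dz,\qquad L_{y,z}(p)=\frac{L_y(K(\cdot,z)p)}{L_y(K(\cdot,z))}.
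\]
Since $2\ell/5+8\le\ell$, both are positive on squares of degree at most $16$ in $x$, whatever the dependence on $z$. On functions of $x$ alone, $\E$ equals $L_y$. On functions of $z$ alone it is an ordinary expectation. One such function is $w=z/\lambda-\bar x=\xi+g$. From~\eqref{eq:16} we get
\begin{equation}\label{eq:mom}
\E|\xi|^{16}+\E|w|^{16}\le C\sigma^{16}.
\end{equation}

\subsubsection{Splitting the third moment}
Let $P_0=I$. For $j\ge1$ let $P_j$ be the spectral projector of $\Sigma$ for the interval $[0,16^{-j}\sigma^2/n]$. Put $D_j=P_j-P_{j+1}$ and $R_j=3(I-P_j)+\frac32D_j$. For $j\ge0$, the \emph{pairs $(P,R)$ of scale $j$} are
\[
(P_j,R_j),\qquad(P_{j+1},-R_j),\qquad(D_j,-\tfrac12D_j).
\]
In each pair, $P$ and $R$ commute with $\Sigma$, $\|R\|\le3$, and
\begin{equation}\label{eq:pairs}
\tr(P\Sigma)\le16^{-j}\sigma^2,\qquad\Sigma\ge16^{-j-1}\sigma^2/n\ \text{ on the range of }R.
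\end{equation}
Summing over all pairs, we claim that
\begin{equation}\label{eq:split}
L_y(\xi^{\otimes3})=\sum_{(P,R)}\Sym L_y(P\xi\otimes P\xi\otimes R\xi).
\end{equation}
Work in the symmetric algebra, and let $A_j=(P_j\xi)^3+3(P_j\xi)^2(\xi-P_j\xi)$. With $u=P_{j+1}\xi$, $d=D_j\xi$ and $e=\xi-P_j\xi$,
\[
A_j-A_{j+1}=3\big[(u+d)^2-u^2\big](e+\tfrac12d)-\tfrac12d^3 .
\]
This is the contribution of scale $j$. Also $A_0=\xi^3$. For large $j$, $P_j$ projects onto $\ker\Sigma$, and then $L_y(A_j)=0$ by Cauchy--Schwarz. This proves~\eqref{eq:split}.

\subsubsection{The local measure}
Let $\Lambda\ge2$ be a constant, fixed in the proof below. For a pair of scale $j$ define the following functions of $z$:
\[
\Gamma=PL_{y,z}(\xi\xi^T)P,\quad\vartheta=\frac{\tr\Gamma}{\sigma^2},\quad Y=1+\frac{|w|^2}{\sigma^2},\quad s=\Lambda2^jY,\quad v=Rw .
\]
Omitting terms with $\vartheta=0$, define a positive measure on $\R^n$ by
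\begin{equation}\label{eq:omega}
\omega=\sum_{(P,R)}\E\Big[\frac{\vartheta}{3s^3}\Big(\mathcal N\big(sv,s^2\Gamma/\vartheta\big)+\delta_{-sv}\Big)\Big].
\end{equation}
Since $\E\vartheta\le16^{-j}$, its mass $|\omega|$ is at most $\frac12$. Let $\Sigma_\omega$ be its matrix of second moments, and write $A_+$ for the positive part of a symmetric matrix $A$. We define $\mu_y$ as the translate by $\bar x$ of the probability measure
\begin{equation}\label{eq:muy}
\omega+(1-|\omega|)\,\mathcal N\Big(0,\frac{(\Sigma-\Sigma_\omega)_+}{1-|\omega|}\Big).
\end{equation}

\begin{lemma}\label{lem:match}
The measure $\mu_y$ has mean $\bar x$, third central moment $L_y(\xi^{\otimes3})$, and covariance $\Sigma+\Delta$, where $\Delta\ge0$ and $\tr\Delta\le C\sigma^4$. Moreover $\int|X-y|^4d\mu_y\le C\sigma^4$.
\end{lemma}

\begin{proof}
The measure inside the expectation in~\eqref{eq:omega} has first three moments
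\[
0,\qquad\frac{\Gamma+2\vartheta vv^T}{3s},\qquad\Sym(\Gamma\otimes v).
\]
By~\eqref{eq:g}, $\E(\Gamma\otimes v)=L_y(P\xi\otimes P\xi\otimes R\xi)$. With~\eqref{eq:split}, this settles the mean and the third moment.

For the second moment, note that $\E\Gamma=P\Sigma P\le\Sigma$. Take $u_0\in\R^n$ and $u=Ru_0$. We use $(u\cdot w)^2\preceq2(u\cdot\xi)^2+2(u\cdot g)^2$ and $|P\xi|^2\preceq2|w|^2+2|g|^2$, and then~\eqref{eq:g}:
\begin{align*}
\E\frac{\vartheta(u_0\cdot v)^2}{Y}&=\E\frac{|P\xi|^2(u\cdot w)^2}{\sigma^2+|w|^2}\\
&\le4\,\E\Big[(u\cdot\xi)^2\Big(1+\frac{|g|^2}{\sigma^2}\Big)\Big]+\frac2{\sigma^2}\E\big[|P\xi|^2(u\cdot g)^2\big]\\
&\le Cu^T\Sigma u+C16^{-j}\frac{\sigma^2}{n}|u|^2+C\sigma^2L_y\big(|P\xi|^2(u\cdot x)^2\big).
\end{align*}
By~\eqref{eq:pairs}, the first two terms are at most $Cu_0^T\Sigma u_0$. The last is a positive semidefinite form in $u_0$ of trace at most $C\sigma^4$, because $|Rx|^2\preceq9$ on the sphere. Summing with the weights $1/(\Lambda2^j)$ gives
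\[
\Sigma_\omega\le(C/\Lambda)\Sigma+\Delta',\qquad\Delta'\ge0,\quad\tr\Delta'\le C\sigma^4,
\]
with $C$ independent of $\Lambda$. Fix $\Lambda\ge C$. The covariance of $\mu_y$ is $\Sigma+\Delta$ with $\Delta=(\Sigma_\omega-\Sigma)_+$, and $\tr\Delta\le\tr\Delta'$.

A term of~\eqref{eq:omega} has fourth absolute moment at most $C2^j\sigma^4\E(\vartheta Y^3)$. By~\eqref{eq:mom} and Cauchy--Schwarz for $L_{y,z}$, we have $\E\vartheta^8+\E Y^8\le C$. Hence
\[
\E(\vartheta Y^3)\le(\E\vartheta)^{1/2}(\E\vartheta Y^6)^{1/2}\le C4^{-j},
\]
and the sum over all pairs is at most $C\sigma^4$. The Gaussian in~\eqref{eq:muy} and the shift $\bar x-y$ contribute at most $C\sigma^4$ by~\eqref{eq:sigma}.
\end{proof}

\subsection{The de Finetti theorem for polynomials}\label{sec:poly}

Draw $y$ with density $Q$, draw $X$ from $\mu_y$, and let $\mu_M$ be the law of $X/|X|$. This measure depends on $M$ alone.

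\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $F$ and $b$ be as in Lemma~\ref{lem:taylor}. Expanding the cubic $F_y$ about $\bar x$ and using Lemma~\ref{lem:match}, we find
\[
\int F_y\,d\mu_y-L_y(F_y)=\tfrac12\tr\big(\Delta\,\nabla^2F_y(\bar x)\big).
\]
The two lemmas therefore give $|\int F(X/|X|)d\mu_y-L_y(F_y)|\le Cb^4\sigma_y^4$. Put $\tilde F(x)=\int K(x,y)F_y(x)dy$. Averaging over $y$ with~\eqref{eq:sigma} yields
\[
\Big|\int F\,d\mu_M-L(\tilde F)\Big|\le Cb^4r^4 .
\]
The map $F\mapsto\tilde F$ is linear and equivariant, so $\tilde F$ is a form of degree $2a$ on the sphere. Lemma~\ref{lem:taylor} and~\eqref{eq:r} give $\|\tilde F-F\|_\infty\le Cb^4r^4$. By Lemma~\ref{lem:bounded}, $|L(\tilde F)-L(F)|\le Cb^4r^4$. The cases $b=a$ and $b=\sqrt a$ are the two claims.
\end{proof}

\subsection{The trace norm for two systems}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The lower bound is the case $a=2$ of Theorem~\ref{thm:main}(ii), proved in the next section. For the upper bound we may assume that $n$ is large and $n^{2/3}\le\ell\le n^{3/2}$. Otherwise it follows from $\eps_1\le2$ or from Theorem~\ref{thm:main}(i).

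Take $h,q,R,\epsilon$ from Lemma~\ref{lem:gauss}. It suffices to prove the bound $Cnh^{3/2}$. In our range $\epsilon$ decays faster than any power of $n$, so errors $O(\epsilon)$ in individual tensor entries are negligible.

\emph{Conditional cumulants.} Let $\gamma_s$ be the density of $\mathcal N(0,sI)$ on $\R^n$, where $s\in[h,2h]$, and let $h'=h+s$. In this proof $y$ ranges over $\R^n$. We define $Q,L_y,\bar x,\Sigma$ using the kernel $K=q^2*\gamma_s$, and $\E$ denotes integration against $Q$. The definition of $R$ gives
\[
(h'\nabla_y+y-x)K=(qR)*\gamma_s .
\]
Define $e(y)\ge0$ by $Qe^2=L(|R|^2)*\gamma_s$, so that $\E e^2=\epsilon^2$. A monomial $\phi$ of degree at most three has $L_y(\phi^2)\le1$. By Cauchy--Schwarz,
\[
h'\partial_i\big(QL_y(\phi)\big)=Q\big[L_y((x_i-y_i)\phi)+O(e)\big].
\]
Hence $h'\partial_iL_y(\phi)=L_y(x_i\phi)-\bar x_iL_y(\phi)+O(e)$. Apart from the error, this is the differentiation rule of an exponential family. The cumulants $\kappa_i=\bar x_i$, $\kappa_{ij}=\Sigma_{ij}$, $\kappa_{ijk}$, $\kappa_{ijkl}$ of $L_y$ are fixed polynomials in bounded moments. Therefore
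\begin{equation}\label{eq:cum}
h'\partial_i\log Q=(\bar x-y)_i+O(e),\qquad h'\partial_i\kappa_J=\kappa_{iJ}+O(e)\quad(1\le|J|\le3).
\end{equation}

\emph{Choice of $s$.} Integration by parts gives $\int q^2|y-x|^2dy=nh+\int(y-x)\cdot qR\,dy$. The left side does not depend on $x$, and so is at most $2nh+\epsilon^2$. It follows that
\[
\E|y-\bar x|^2+\E\tr\Sigma\le5nh .
\]
Both $Q$ and $Q\bar x$ solve the heat equation $\partial_s=\frac12\sum_i\partial_i^2$. Since $\tr\Sigma=1-|\bar x|^2$, integration by parts gives $\frac d{ds}\E\tr\Sigma=\E\|\nabla\bar x\|_2^2$. We can thus fix $s$ with $\E\|\nabla\bar x\|_2^2\le\min\{1,5nh\}/h$. By~\eqref{eq:cum},
\[
\varsigma^2:=\E\|\Sigma\|_2^2\le C\min\{h,nh^2\}.
\]

\emph{Rounding.} Let $\hat M=\E\int\proj X^{\otimes2}d\mathcal N(\bar x,\Sigma)(X)$. The entry $(ij,kl)$ of $M_2-\hat M$ is $\E\kappa_{ijkl}$ plus four terms of the type $\E(\bar x_i\kappa_{jkl})$. These four matrices have the same trace norm. By~\eqref{eq:cum} and integration by parts in $y_j$,
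\[
\E(\bar x_i\kappa_{jkl})=\E\big[\big(\bar x_i(y-\bar x)_j-\Sigma_{ij}\big)\Sigma_{kl}\big]+O(\epsilon).
\]
The main term is an average of matrices of rank one. Its trace norm is at most $\varsigma\sqrt{5nh}+\varsigma^2\le Cnh^{3/2}$.

For the remaining term write $y=y_0+\sqrt s\,G$, where $y_0$ has density $L(q^2)$ and $G$ is an independent standard Gaussian vector. Using~\eqref{eq:cum} and Gaussian integration by parts twice,
\[
\E\kappa_{ijkl}=\frac{h'}{\sqrt s}\E(G_i\kappa_{jkl})+O(\epsilon)=\frac{h'^2}{s}\E\big[(G_iG_j-\delta_{ij})\Sigma_{kl}\big]+O(\epsilon).
\]
By Bessel's inequality the main term has Hilbert--Schmidt norm at most $Ch\varsigma$. It is an $n^2\times n^2$ matrix, so its trace norm is at most $Cnh\varsigma\le Cnh^{3/2}$.

Thus $\|M_2-\hat M\|_1\le Cnh^{3/2}$. The matrix $\hat M/\tr\hat M$ has the form $M_2(\mu)$, and normalizing at most doubles the error.
\end{proof}

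\section{States far from every representing measure}

Throughout this section $m=n-1\ge3$, $a\ge2$ and $\ell\ge an/2$.

\subsection{A signed density on Gaussian space}\label{sec:rho}

Let $\mathcal E$ consist of $m$ distinct copies of each three-element subset of $\{1,\dots,m\}$. We call its members \emph{edges} and write $x^e=\prod_{v\in e}x_v$. For $A\ge1$ let $J_e=\pm Am^{-3/2}$, with independent uniform signs. From now on $\E$ is the average over these signs. Put
\[
\rho(x)=\sum_{S\subseteq\mathcal E,\ |S|\le d}\ \prod_{e\in S}J_ex^e,\qquad d=\lfloor\delta m\rfloor,\qquad k=\lfloor d/1000\rfloor .
\]
Let $\eta\ge0$ be the least number such that $\int(\rho+\eta)p^2d\gamma\ge0$ whenever $\deg p\le k$. The following is proved in Appendix~\ref{app:pos}.

\begin{lemma}\label{lem:pos}
For each $A\ge1$ there is $\delta\in(0,\frac12)$ such that $\E\eta\le1$ and $\E\|\rho\|_{L^2(\gamma)}^2\le e^{2m}$ for all $m\ge1/\delta$.
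\end{lemma}

\subsection{Moving a density into a small cap}

Write $\Exp(t\theta)=(\cos t,\theta\sin t)\in\Sp$ for $\theta\in S^{m-1}$ and $t\in\R$. This is a smooth map on $\R^m$. For $0<\beta\le\frac12$ and a polynomial $\varrho$ on $\R^m$, define
\begin{align*}
I_\varrho(P)&=\int\varrho(x)\,P\big(\Exp(\beta\sqrt m\,x/\ell)\big)\,d\gamma(x),\\
\Omega(P)&=\int_{S^{m-1}}\int_\R\frac{P(\Exp(s\theta/\ell))}{(1+|s|)^6}\,ds\,d\theta .
\end{align*}

\begin{lemma}\label{lem:cap}
Suppose that $|\varrho(x)|\le\Theta e^{|x|^2/4}$, and that $\int\varrho p^2d\gamma\ge0$ for $\deg p\le k$. Then $I_\varrho+\Theta C^m\beta^{k+1}\Omega$ is nonnegative on $p^2$ for $\deg p\le\ell$.
\end{lemma}

\begin{proof}
The function $f_\theta(s)=p(\Exp(s\theta/\ell))$ has frequencies in $[-1,1]$. Put $N_\theta^2=\int f_\theta^2(1+|s|)^{-6}ds$. Fix a Schwartz function $\chi$ whose Fourier transform equals one on $[-1,1]$ and is supported in $[-2,2]$. By Plancherel, $\|(1+|s|)^3\chi^{(j)}\|_{L^2}\le C3^j$. Since $f_\theta=f_\theta*\chi$, Cauchy--Schwarz gives
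\[
|f_\theta^{(j)}(s)|\le C3^j(1+|s|)^3N_\theta\qquad(j\ge0).
\]
Let $\tilde p(x)=p(\Exp(\beta\sqrt m\,x/\ell))$, and let $p_k$ be its Taylor polynomial of degree $k$ at zero. With $\theta=x/|x|$ and $u=\sqrt m|x|$, Taylor's theorem on the ray gives
\[
|\tilde p|\le Ce^{3u}N_\theta,\qquad|\tilde p-p_k|\le C\frac{(3\beta u)^{k+1}}{(k+1)!}(1+u)^3N_\theta\le C\beta^{k+1}e^{6u}N_\theta .
\]
So $|\tilde p^2-p_k^2|\le C\beta^{k+1}e^{12u}N_\theta^2$. Now $12u\le|x|^2/8+288m$, and $|x|$ and $\theta$ are independent under $\gamma$. Hence $I_\varrho(p^2)\ge\int\varrho p_k^2\,d\gamma-\Theta C^m\beta^{k+1}\Omega(p^2)$.
\end{proof}

\subsection{Test forms}

Let $F_0(u,v)$ be a quartic form on $\R\times\R^m$. Write points of $\Sp$ as $(x_0,y)$, and let $T_b,U_{b-1}$ be the Chebyshev polynomials. With $\tau=b\beta m/\ell\le2\beta$, we use one of two forms:
\begin{align}
b&=\lfloor a/2\rfloor,&F&=F_0\big(\tau T_b(x_0),U_{b-1}(x_0)y\big),\label{eq:Fa}\\
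b&=\sqrt a,&F&=x_0^{2a-4}F_0(\tau x_0,by).\label{eq:Fb}
\end{align}
The first is even and has degree at most $2a$, so on the sphere it is a form of degree $2a$. In both cases $F(\Exp(t\theta))=F_0(\tau\varphi,\psi\theta)$, where $(\varphi,\psi)$ is $(\cos bt,\sin bt)$ or $|\cos t|^{(a-2)/2}(\cos t,b\sin t)$, respectively. For all real $t$,
\begin{equation}\label{eq:profile}
|\varphi|\le1,\quad|\psi|\le|bt|,\quad|\varphi-1|\le|bt|^2,\quad|\psi-bt|\le|bt|^3 .
\end{equation}
In the second case this follows from $1-|\cos t|^s\le\max\{1,s\}t^2/2$. In the integral $I_\varrho$ we have $bt=\tau\zeta$, where $\zeta=|x|/\sqrt m$.

\begin{lemma}\label{lem:test}
There are universal $\beta_0,c,C>0$ with the following property. For $\beta\le\beta_0$ and either choice of $b$, there are a quartic form with $0\le F_0\le C(u^2+|v|^2)^2$ and a polynomial $\varrho$ as in Lemma~\ref{lem:cap}, with $\Theta\le C^m$ and $k-3\ge cm$, such that
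\begin{equation}\label{eq:neg}
I_\varrho(F+c\tau^4)\le-c\tau^4 .
\end{equation}
Moreover $\|F\|_\infty\le C$ in case~\eqref{eq:Fa}, and $\|F\|_G\le C(1+\tau\sqrt m)$ in case~\eqref{eq:Fb}.
\end{lemma}

\begin{proof}
\emph{Large $m$.} Take $\rho,\eta,k$ from Section~\ref{sec:rho}, and put
\[
G(v)=\frac{\sqrt m}{C_2A}\sum_eJ_ev^e,\qquad F_0=u^2|v|^2+|v|^4-2uG(v).
\]
For a unit vector $\theta$, Hoeffding's inequality gives $\Pr(|G(\theta)|>\frac12)\le2e^{-3C_2^2m/4}$. Take a $\frac16$-net of the sphere with at most $C^m$ points and apply Bernstein's inequality. For a universal $C_2\ge1$ we get $\Pr(\|G\|_\infty>1)\le e^{-3m}$.

Call the signs \emph{good} if $\|G\|_\infty\le1$ and $\varrho=\rho+\eta$ has $L^2(\gamma)$-norm at most $2e^{4m}$. By Lemma~\ref{lem:pos} and Markov's inequality, they are bad with probability at most $2e^{-3m}$. For good signs $F_0$ has the required bounds. Since $\deg\varrho\le3m$, Cauchy--Schwarz and~\eqref{eq:mehler} with $s=\frac12$ also give $|\varrho|\le C^me^{|x|^2/4}$.

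We have $\E\rho=1$ and, for $\theta=x/|x|$,
\[
\E[\rho(x)G(\theta)]=\frac{A\zeta^3}{C_2m}\sum_e(\theta^e)^2 .
\]
The mean of the last sum over $\theta$ is $\binom m3/((m+2)(m+4))$, which exceeds $m/7$ for large $m$. By~\eqref{eq:profile}, $\varphi\psi^3\ge(\tau\zeta)^3-4(\tau\zeta)^5$. So $\int\varphi\psi^3\zeta^3d\gamma\ge\tau^3/2$ if $\beta_0$ is small. As $F=\tau^2\varphi^2\psi^2+\psi^4-2\tau\varphi\psi^3G(\theta)$, we obtain
\[
\E I_\rho(F+\tau^4)\le\Big(C-\frac A{7C_2}\Big)\tau^4 .
\]
For all signs $\|G\|_\infty\le m^3$. By Cauchy--Schwarz, bad signs contribute at most $Cm^3e^me^{-3m/2}\tau^4\le C\tau^4$ in absolute value to this expectation. For good signs, replacing $\rho$ by $\varrho$ adds at most $C\eta\tau^4$. Therefore
\[
\E\big[1_{\rm good}\,I_\varrho(F+\tau^4)\big]\le\Big(C-\frac A{7C_2}\Big)\tau^4,
\]
with $C$ independent of $A$. Fix $A$ so that the right side is at most $-\tau^4$. Then some good choice of signs has $I_\varrho(F+\tau^4)\le-\tau^4$. Since $I_\varrho(1)\ge0$, this gives~\eqref{eq:neg} for every $c\le1$. Our choice of $A$ fixes $\delta$, and $k-3\ge cm$ for all $m$ beyond a universal $m_0$.

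\emph{Small $m$.} For $3\le m\le m_0$ take $k=4$ and
\[
F_0=u^4+v_1^2v_2^2+v_2^2v_3^2+v_3^2v_1^2-4uv_1v_2v_3 .
\]
This form is nonnegative and is not a sum of squares~\cite{CL}. The sums of squares of degree at most eight form a closed cone. Separation gives a polynomial $\varrho$ with $\int\varrho p^2d\gamma\ge0$ for $\deg p\le4$ and $\int\varrho F_0(1,x/\sqrt m)d\gamma=-1$. By~\eqref{eq:profile}, $I_\varrho(F)=\tau^4(-1+O(\tau^2))$. Only finitely many $m$ occur, so~\eqref{eq:neg} holds with universal constants.

\emph{Norms.} In case~\eqref{eq:Fa}, both arguments of $F_0$ have length at most one. In case~\eqref{eq:Fb}, consider the part of $x^{\otimes a}$ with exactly $j$ factors orthogonal to the $x_0$-axis. It is an isometric image of $\binom aj^{1/2}x_0^{a-j}y^{\otimes j}$. Hence a linear map of norm at most two sends $x^{\otimes a}$ to $(W_0,W_1,W_2)$, where $W_j=b^jx_0^{a-j}y^{\otimes j}$. For small $m$, $F$ is a quadratic form of bounded norm in these vectors. For large $m$,
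\[
F=\tau^2|W_1|^2+|W_2|^2-2\tau\langle W_1,\mathsf GW_2\rangle,
\]
where $\mathsf G$ is the symmetric tensor of $G$, read as an $m\times m^2$ matrix. By polarization, its contraction with a unit vector is an $m\times m$ matrix of operator norm at most $C$. So $\|\mathsf G\|\le C\sqrt m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take $F$ and $\varrho$ from Lemma~\ref{lem:test}, and let $L'$ be the functional of Lemma~\ref{lem:cap}. By~\eqref{eq:profile},
\[
\Omega(F+c\tau^4)\le C\big(\tau^4+(b/\ell)^4\big)\le C\tau^4\beta^{-4}.
\]
Thus $L'(F+c\tau^4)\le(-c+C^m\beta^{k-3})\tau^4$. Since $k-3\ge cm$, this is negative for a small universal $\beta$, which we now fix.

The positive semidefinite matrix $L'(\proj x^{\otimes\ell})$ is then nonzero, so its trace $L'(1)$ is positive. The functional $L=L'/L'(1)$ satisfies~\eqref{eq:L} and $L(F)<-c\tau^4$. On the other hand $\int F\,d\mu\ge0$ for every measure $\mu$. Case~\eqref{eq:Fa} gives $\eps_{F1}\ge c\tau^4$, with $\tau$ of order $an/\ell$. Case~\eqref{eq:Fb} gives $\eps_1\ge c\tau^4/(1+\tau\sqrt n)$, with $\tau$ of order $\sqrt a\,n/\ell$.
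\end{proof}

\section{Performance of the semidefinite programming relaxations}

The value $\nu_\ell$ is the maximum of $\tr(Z_TM_a)$ over maximally symmetric states $M$ on $\ell$ systems. Let $\nu_{\min}$ be the minimum of $T$ on the sphere.

\begin{corollary}
Let $n\ge4$ and $a\ge2$. If $\ell\ge C_0an$ and $M$ is optimal at level $\ell$, then
\[
\nu_\ell-C\Big(\frac{an}\ell\Big)^4(\nu-\nu_{\min})\le\int T\,d\mu_M\le\nu\le\nu_\ell .
\]
For each $\ell\ge an/2$ there is a form of degree $2a$ with $\nu_\ell-\nu\ge c(an/\ell)^4(\nu-\nu_{\min})>0$. Hence, for $0<\eps\le c$, the least level that guarantees $\nu_\ell-\nu\le\eps(\nu-\nu_{\min})$ for all $T$ is of order $an\,\eps^{-1/4}$, with universal constants.
\end{corollary}

\begin{proof}
For the first claim apply Theorem~\ref{thm:main}(i) to $T-\nu|x|^{2a}$. For the second take $T=-F$, with $F$ from~\eqref{eq:Fa} as in the preceding proof. Then $\nu\le0$, $\nu_\ell\ge c\tau^4$ and $\nu-\nu_{\min}\le C$. The last claim follows from these two, because $\nu_\ell$ is nonincreasing in $\ell$.
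\end{proof}

\section{Discussion}

Bound~\eqref{eq:DW} reaches accuracy $\eps$ at a level of order $a^2(a+n)/\eps$. We have shown that order $an\,\eps^{-1/4}$ is sufficient and necessary, and that an explicit representing measure is still available at this level. Unlike the measures in~\cite{DW,BL}, ours depends nonlinearly on $M$. We have not optimized the constants, and those in the lower bound are very small.

For the trace norm our bounds match when $a=2$ and $\ell\ge n$, and for all $a\ge2$ when $\ell\ge\max\{C_0an,\sqrt a\,n^{3/2}\}$. We have not determined the remaining ranges. In particular, we do not know whether $n^{2/3}$ can be lowered to the value $\sqrt n$ that suffices for complex vectors.

\appendix

\section{Technical lemmas on kernels}

\begin{lemma}\label{lem:jackson}
The kernel~\eqref{eq:K} satisfies $\int K(x,y)\theta^{16}dy\le(C/N)^{16}$.
\end{lemma}

\begin{proof}
Let $N'=2N+1$ and $D(\theta)=\sin(N'\theta/2)/(N'\sin(\theta/2))$. The angle has density proportional to $D^{2n+18}\sin^{n-2}\theta$. On $[0,1/N']$ we have $D\ge\frac12$ and $\sin\theta\ge\theta/2$. So the normalizing integral is at least $C^{-n}N'^{\,1-n}$. Since $|D|\le\pi/(N'\theta)$, for $R\ge1$ we have
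\[
\int_{R/N'\le\theta\le\pi}\theta^{16}D^{2n+18}\sin^{n-2}\theta\,d\theta\le\pi^{2n+18}R^{-n}N'^{-n-15}.
\]
For a large universal $R$, the ratio is at most $N'^{-16}$. The angles below $R/N'$ contribute at most $(R/N')^{16}$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\ell\ge100$, $w=\min\{1,100n/\ell\}$ and $h=100w/\ell$. There is a real function $q(x,y)$ on $\Sp\times\R^n$ that is invariant under simultaneous rotations and is a polynomial of degree at most $\ell-3$ in $x$ with Schwartz coefficients, such that $\int q^2dy=1$ and $R=(2h\nabla_y+y-x)q$ satisfies
\[
\epsilon^2:=\int|R|^2dy\le Cn\ell\,e^{-\ell w/25}.
\]
\end{lemma}

\begin{proof}
The unit vector $\psi_x(y)=(2\pi h)^{-n/4}e^{-|y-x|^2/4h}$ of $L^2(\R^n)$ is annihilated by $\mathcal A_i=2h\partial_i+y_i-x_i$. Put $v^2=100/\ell$, and let $c_p(x)$ be the coefficients of $\psi_x$ in the orthonormal basis $\he_p(y/v)(2\pi v^2)^{-n/4}e^{-|y|^2/4v^2}$. A Gaussian integral shows that, for $|x|=1$,
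\[
\sum_pc_p(x)\frac{z^p}{\sqrt{p!}}=\text{const}\cdot\exp\Big(\frac{v\,x\cdot z}{v^2+h}-\frac\lambda2|z|^2\Big),\qquad\lambda=\frac{1-w}{1+w}.
\]
So $c_p$ is a polynomial of degree at most $|p|$. For $u=1+w/8$, formula~\eqref{eq:mehler} (or its limit as $\lambda\to0$) gives
\[
\sum_pu^{|p|}c_p^2\le\Big(\frac{1-\lambda^2}{1-\lambda^2u^2}\Big)^{n/2}e^{(u-1)/v^2}\le e^{\ell w/100+\ell w/800}.
\]
Indeed, the first factor is one if $w=1$. Otherwise it is at most $2^{n/2}$, since $1-\lambda^2\ge w$. As $\log u\ge w/9$, we get $\sum_{|p|\ge\ell/2}c_p^2\le e^{-\ell w/25}$.

Let $q$ be the normalized projection of $\psi_x$ onto the levels $|p|\le\ell-3$. The normalizing factor does not depend on $x$, by rotation invariance. The operator $\mathcal A_i$ changes $|p|$ by at most one and has norm at most $C\sqrt\ell$ on these levels. Since $\mathcal A_i\psi_x=0$, the function $\mathcal A_iq$ lies in the levels $\ell-3$ and $\ell-2$. It thus involves only the $c_p$ with $|p|\ge\ell-4$, and the bound follows.
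\end{proof}

\section{Positivity of the truncated density}\label{app:pos}

We prove Lemma~\ref{lem:pos}. Grade the polynomials on $\R^m$ by Hermite degree, and take adjoints in $L^2(\gamma)$. Multiplication by $x_v$ is $\partial_v+\partial_v^\dagger$, and both summands have nonnegative entries in the basis $\he_p$. For an operator $X$ that changes the degree by a bounded amount, let $\pi X$ be its degree-lowering part plus half its degree-preserving part. If $X$ is symmetric, then $\pi X+(\pi X)^\dagger=X$.

Treat the $J_e$ as variables, and let $D(t)=\prod_e(1+tJ_ex^e)$. The equation
\begin{equation}\label{eq:toda}
\dot B=(\pi W)B,\qquad W=(B^\dagger)^{-1}\dot DB^{-1},\qquad B(0)=1
\end{equation}
has a unique solution as a formal power series in $t$. It does not raise the degree. Since $\frac d{dt}B^\dagger B=\dot D$, we have
\[
B^\dagger B=D,\qquad W=BVB^{-1},\qquad V=D^{-1}\dot D=\sum_e\sum_{r\ge1}(-t)^{r-1}(J_ex^e)^r .
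\]
Write $B=\sum_Ht^{|H|}J^HB_H$, where $H$ runs over multisets of edges. Let $x^H$ be the product of the $x^e$ over $H$.

\begin{lemma}\label{lem:major}
For all $H,p,q$ we have $|\langle\he_q,B_H\he_p\rangle|\le15^{|H|}\langle\he_q,x^H\he_p\rangle$.
\end{lemma}

\begin{proof}
In $V$, replace each $J_e^r$ by a separate variable $z_{e,r}$. Solve $\dot B=\pi(BVB^{-1})B$ as a power series in $z$; its coefficients are polynomials in $t$. Fix a sequence of $i$ indices $(e,r)$, allowing repetitions. Let $X_b=(x^e)^r$ and $c_b=(-t)^{r-1}$ belong to the $b$th index. For $S\subseteq\{1,\dots,i\}$, a subscript $S$ denotes the corresponding mixed derivative at $z=0$. Put $Y_{S,b}=(BX_bB^{-1})_{S\setminus b}$ for $b\in S$. Then $B_\emptyset=1$, $Y_{\{b\},b}=X_b$, $W_S=\sum_{b\in S}c_bY_{S,b}$, and
\[
\dot Y_{S,b}=\sum_{\emptyset\ne S'\subseteq S\setminus b}[\pi W_{S'},Y_{S\setminus S',b}],\qquad
\dot B_S=\sum_{\emptyset\ne S'\subseteq S}(\pi W_{S'})B_{S\setminus S'} .
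\]
All other initial values are zero.

Call the individual factors of the $X_b$, $b\in S$, \emph{legs}. A \emph{diagram} $\Gamma$ on $S$ pairs some legs that carry the same variable, and marks each remaining leg by $\partial$ or $\partial^\dagger$. Let $\Op\Gamma$ be the product of the marked legs, with every $\partial^\dagger$ on the left. It has nonnegative matrix entries, and $\pi$ multiplies it by $0$, $\frac12$ or $1$. Wick's rule says that $\prod_{b\in S}X_b=\sum_\Gamma\Op\Gamma$. It also writes $\Op\Gamma_1\Op\Gamma_2$ as the sum over all ways to pair some $\partial$-legs of $\Gamma_1$ with $\partial^\dagger$-legs of $\Gamma_2$. The resulting diagram and the ordered splitting of $S$ determine $\Gamma_1$ and $\Gamma_2$. In a commutator, the terms without a new pair cancel.

The recursions thus expand $Y_{S,b}$ and $B_S$ in diagrams, with coefficients $y_b(\Gamma)$ and $\mathsf b(\Gamma)$. The pairs of $\Gamma$ form a multigraph on $S$. Let $\mathsf t(\Gamma)$ and $\mathsf f(\Gamma)$ count its spanning trees and spanning forests. We claim that for $0\le t\le1$,
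\[
\sum_{b\in S}|y_b(\Gamma)|\le(4t)^{|S|-1}\mathsf t(\Gamma),\qquad|\mathsf b(\Gamma)|\le(4t)^{|S|}\mathsf f(\Gamma).
\]
By induction on $|S|$,
\begin{align*}
\sum_b|\dot y_b(\Gamma)|&\le2(4t)^{|S|-2}\sum_{S'}\mathsf t(\Gamma|_{S'})\,\mathsf t(\Gamma|_{S\setminus S'})\le4(|S|-1)(4t)^{|S|-2}\mathsf t(\Gamma),\\
|\dot{\mathsf b}(\Gamma)|&\le(4t)^{|S|-1}\sum_{S'\ne\emptyset}\mathsf t(\Gamma|_{S'})\,\mathsf f(\Gamma|_{S\setminus S'})\le|S|(4t)^{|S|-1}\mathsf f(\Gamma).
\end{align*}
In the first line $S'$ is joined to its complement by a pair, and adding that pair gives a spanning tree with one oriented edge. The second line counts forests with one distinguished component. Integrating in $t$ proves the claim.

Finally, $\mathsf f(\Gamma)\le2^{\#\text{pairs}}$, and an index $(e,r)$ has $3r$ legs. By Taylor's formula in $z$, the matrix entries of $B(1)$ are dominated, coefficient by coefficient in $J$, by those of
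\[
\prod_e\exp\Big(4\sum_{r\ge1}(2^{3/2}J_ex^e)^r\Big).
\]
The coefficient of $s^j$ in $\exp(4s/(1-s))$ is at most $5^j$, and $5\cdot2^{3/2}<15$.
\end{proof}

\begin{lemma}\label{lem:prune}
Let $Y$ be a set of vertices disjoint from $\supp p$, and let $\mathcal F\ne\emptyset$ be the set of edges of $\supp H$ that meet $Y$. Suppose that for each nonempty $\mathcal F'\subseteq\mathcal F$, the number of vertices of $Y$ with odd degree in $\mathcal F'$ exceeds $\sum_{e\in\mathcal F'}|e\setminus Y|$. Then $B_H\he_p=0$.
\end{lemma}

\begin{proof}
Set $J_e=0$ outside $\supp H$. Write $D=\bar DD_{\mathcal F}$, where $D_{\mathcal F}$ collects the factors from $\mathcal F$. Let $\Pi_0$ be Gaussian integration over the variables in $Y$, and let $\mathcal P$ be the space of polynomials in the other variables. Put $\Pi=\Pi_0D_{\mathcal F}$.

If $f$ is a monomial with $\Pi_0(x^{\mathcal F'}f)\ne0$, then $f$ contains every vertex of $Y$ that has odd degree in $\mathcal F'$. By the hypothesis, $\Pi-\Pi_0$ therefore strictly lowers the degree. In particular $\Pi1=1$, so $\Pi$ is the identity on $\mathcal P$.

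The operator $D\Pi=\bar DD_{\mathcal F}\Pi_0D_{\mathcal F}$ is symmetric. Hence so is
\[
\Psi=B\Pi B^{-1}=(B^\dagger)^{-1}D\Pi B^{-1}.
\]
As $\Psi$ does not raise the degree, it preserves it. Take the degree-preserving part of $\dot\Psi=[\pi W,\Psi]+B\dot\Pi B^{-1}$. This gives $\dot\Psi=\frac12[W_0,\Psi]$, where $W_0$ is the degree-preserving part of $W$. One side is symmetric and the other antisymmetric, so $\dot\Psi=0$. Thus $B\Pi=\Pi_0B$, and $B$ maps $\mathcal P$ into itself.

The restriction $\bar B$ satisfies $\bar B^\dagger\bar B=\bar D$ on $\mathcal P$. The operator $X=\dot{\bar B}\bar B^{-1}$ is the restriction of $\pi W$. It does not raise the degree, and its degree-preserving part is symmetric, so $X=\pi(X+X^\dagger)$. This says that $\bar B$ solves~\eqref{eq:toda} on $\mathcal P$ with $\bar D$ in place of $D$. By uniqueness, $B\he_p$ does not depend on $J_e$ for $e\in\mathcal F$.
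\end{proof}

\begin{lemma}\label{lem:count}
Suppose that $B_H\he_p\ne0$. Let $O$ and $E$ be the sets of edges of odd and of positive even multiplicity in $H$. Call a vertex \emph{new} if it lies in an edge of $E$, in no edge of $O$, and not in $\supp p$. There are at most $(2-\frac1{24})|E|$ new vertices.
\end{lemma}

\begin{proof}
Let the degree of a new vertex be the number of edges of $E$ that contain it. Give each edge of $E$ the weight $\sum1/\deg v$, summed over its new vertices. The total weight is the number of new vertices.

No edge has two new vertices of degree one, by Lemma~\ref{lem:prune} with $Y$ consisting of these two. Call an edge \emph{tight} if its three vertices are new and have degrees $1,2,2$. Tight edges have weight $2$, and the others have weight at most $\frac{11}6$.

Suppose that a tight edge $e$ meets only tight edges. Let $Y$ consist of the vertices of $e$ and the degree-one vertices of its neighbours. Then $\mathcal F$ consists of $e$ and its neighbours, and each neighbour has at most one vertex outside $Y$. Let $\mathcal F'\ne\emptyset$ contain $s$ neighbours. Their $s$ degree-one vertices have odd degree in $\mathcal F'$. One more vertex of $Y$ does: the degree-one vertex of $e$ if $e\in\mathcal F'$, and otherwise a vertex that $e$ shares with a member of $\mathcal F'$. Lemma~\ref{lem:prune} now gives a contradiction.

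So each tight edge meets a non-tight edge of $E$ in a vertex of degree two. A non-tight edge serves at most three tight ones. Hence at least a quarter of $E$ is not tight, and the total weight is at most $(2-\frac14\cdot\frac16)|E|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pos}]
Let $B^{(j)}=\sum_{|H|=j}J^HB_H$, restricted to polynomials of degree at most $k$. Fix $j\le d$ and $|p|,|q|\le k$. In $\E\langle\he_q,B^{(j)}\he_p\rangle^2$, only pairs $H,H'$ with the same odd part $O$ contribute. For such a pair, $U=(H+H')/2$ is a multiset of $j$ edges, and $|O|+|E|+|E'|\le j$. Each $U$ arises from at most $3^j$ pairs.

Suppose that both matrix entries are nonzero. By Lemma~\ref{lem:major} and parity, every vertex outside $\supp p\cup\supp q$ has even degree in $O$. At most $\frac32|O|$ such vertices lie in edges of $O$. By Lemma~\ref{lem:count}, $U$ therefore has at most
\[
s=2k+(2-\tfrac1{24})j
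\]
vertices. Let $u_v$ be the degree of $v$ in $U$, counted with multiplicity. In one variable, $\|x^i\he_l\|^2\le4^i(l+i)!/l!\le8^i2^l\,i!$. Also $i!\,i'!\le4^uu!^2$ when $i+i'=2u$. So by Lemma~\ref{lem:major} the product of the two entries is at most $C^j2^k\prod_vu_v!$ in absolute value.

We count multisets $U$ as sequences of edges with weight $\prod_eU_e!/j!$. For a fixed sequence of triples, the sum of $\prod_eU_e!$ over the choices of copies is at most $m(m+1)\cdots(m+j-1)\le(2m)^j$. At most $(3j)!/\prod_vu_v!$ sequences of triples have given degrees $u_v$. The number of degree sequences is at most $8^j\sum_{i\le s}\binom mi\le8^j\delta^{-s}e^{\delta m}$. Since $(3j)!/j!\le(3\delta m)^{2j}$ and $J_e^2=A^2m^{-3}$,
\[
\E\langle\he_q,B^{(j)}\he_p\rangle^2\le(CA^2\delta^{1/24})^j\,2^k\delta^{-2k}e^{\delta m}.
\]
There are at most $\delta^{-k}(1-\delta)^{-m}\le\delta^{-k}e^{2\delta m}$ indices with $|p|\le k$. Choosing $\delta$ with $CA^2\delta^{1/48}\le1$, we get
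\[
\E\|B^{(j)}\|_2^2\le\delta^{j/48-5k}e^{5\delta m}.
\]

Since $B^\dagger B=D$, the quadratic form $f\mapsto\int\rho f^2d\gamma$ on polynomials of degree at most $k$ has the matrix
\[
\sum_{i+j\le d}B^{(i)\dagger}B^{(j)}=\Big(\sum_{i\le d}B^{(i)}\Big)^\dagger\Big(\sum_{j\le d}B^{(j)}\Big)-\sum_{\substack{i,j\le d\\ i+j>d}}B^{(i)\dagger}B^{(j)} .
\]
The first term on the right is positive semidefinite. Using Cauchy--Schwarz, $5k\le d/200$ and $\delta m\le2d$, we conclude that for small $\delta$
\[
\E\eta\le d^2\delta^{d/96-5k}e^{5\delta m}\le(e^{12}\delta^{1/200})^d\le1 .
\]

For the last claim, use $\sum_e(x^e)^2\le m|x|^6$ and $\int|x|^{6j}d\gamma\le(7m)^{3j}$ for $j\le m$. These give
\[
\E\|\rho\|_{L^2(\gamma)}^2\le\sum_{j\le d}\frac{(343A^2m)^j}{j!}\le(343A^2)^de^m\le e^{2m},
\]
provided that $\delta\log(343A^2)\le1$.
\end{proof}

\end{document}
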